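# IN STEERABLE GAUSSIAN WORLDS WITH A NEGATIVE LONG-RUN GAP, ONE GENERIC WEAK ACTUATOR LETS ACTION ORDER APPROXIMATE ANY REPRESENTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a linear Gaussian world, the order of actions can make a predictive objective trade a state coordinate for a quadratic feature. We ask how far this influence extends when the world is slightly nonlinear. We study steerable worlds of dimension at least two, meaning that products of the linear actions approximate every orientation-preserving matrix up to scale. We add one Gaussian-preserving actuator with adjustable, arbitrarily small amplitude, subject to an explicit generic condition. The noise of every action stays fixed.

A long-run version κ of the linear–quadratic predictability gap separates two regimes. If κ < 1 and the actuator is weak enough, the most predictable feature is nearly linear under every behavior law and at every horizon. If κ > 1, behavior can place the optimum arbitrarily close, up to rotation, to any whitened encoder of any width. Finitely many such targets can be selected by laws that only rearrange one action sequence and agree on all marginals up to any prescribed order. Each of these laws would identify the state if the actuator were switched off. In dimension at least five, an explicit world with a fixed finite alphabet has the same property.

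The results concern population optima. We give no bound on the horizon, and the predictable signal can be extremely small.

## 1 INTRODUCTION

A world model is trained on what a world did under some behavior, and both leave a mark on the learned coordinates. Identifiability theory should tell us which part of a representation belongs to the world and which part belongs to whoever collected the data.

Anonymous (2026), which we call *the source paper*, isolates this issue in linear Gaussian worlds. A law $q$ on action sequences determines a gap $\Delta(q)$ between the weakest linear feature and the strongest quadratic one. A positive gap identifies the state up to rotation, and a negative gap rewards a nonlinear coordinate. Two laws that agree on every three positions can have opposite signs. At a fixed horizon, both conclusions survive small nonlinear perturbations.

This suggests that behavior chooses from a short list. Linear dynamics preserve Hermite degree, so the best feature is always linear and the best nonlinear feature is always quadratic.

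We show that the short list depends on exact linearity. Suppose an action sequence damps $x_1$ more strongly than the Hermite polynomial $\mathrm{He}_2(x_2)$. A weak nonlinearity can add a trace of $\mathrm{He}_2(x_2)$ to $x_1$, and repeating the sequence makes that trace dominant. Other actions can then turn $x_2$ into the strongly damped direction, where a feature of still higher degree overtakes it. The same inequality therefore permits a step up from every degree. Our main result is that these steps can be controlled well enough to reach every feature.

### 1.1 CONTRIBUTIONS AND ROADMAP

**A threshold for universality (Section 3.3).** Consider a steerable world with a generic adjustable actuator. If κ > 1, its rescaled prediction operators approximate every rank-one operator, however weak the actuator is. If κ < 1, a sufficiently weak actuator leaves the leading feature nearly linear, uniformly in the horizon. The two matrices of the source paper's main example fall on the universal side.

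**A fixed finite alphabet (Section 3.4).** In dimension at least five, noisy rotations, an idle action, one anisotropic contraction and one fixed twist suffice. The twist can have any nonzero strength. No amplitude is tuned, so the target is encoded entirely in a sequence of discrete actions.

**Arbitrary representations under matched statistics (Section 4).** In these worlds, any finitely many encoders are approximately selected by rearrangements of one action sequence, with marginals matched through any order. The conclusion holds for all three objectives of the source paper, including ordinary single-future prediction and the linear latent predictor.

## 2 RELATED WORK

**Identifiability under predictive objectives.** Klindt et al. (2026) prove linear identifiability in isotropic Gaussian worlds. Zhang et al. (2026) treat additive controls under a spectral margin. The source paper is the closest work, and we take from it the model, the objectives, the gap and the form of the nonlinear actions. It exhibits a switch between two phases. Other negative results construct worlds whose optimal representations omit task-relevant variables (arXiv:2612.26987). We fix one world and show that its optima, as behavior varies, are dense among all encoders.

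**Control of maps.** Compositions of a few flows can approximate large classes of diffeomorphisms (Agrachev & Sarychev, 2019; Agrachev & Kazandjian, 2026; Jiang & Chen, 2026). These results concern noiseless dynamics. Here every step carries fixed noise, so long sequences approximate no deterministic map. The unequal damping of features is itself the means of control.

**Products of operators.** We use several classical ideas.

- When no subspace uniformly dominates, small perturbations can exchange directions. This is Mañé's principle, developed by Bochi & Viana (2005). Our protected side is the standard invariant-cone argument for the opposite case.
- Moving a solution to ever higher frequencies underlies the fast-decay constructions of Meshkov (1992) and Rowan (2025).
- Density of an orbit up to scalars is called supercyclicity (Bayart & Matheron, 2009).
- Passing to leading terms is the degeneration used for Gröbner bases (Sturmfels, 1996).

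The new step is to increase the dimension of a reachable subspace repeatedly, using one fixed nonlinearity.

## 3 HOW FAR TEMPORAL BEHAVIOR CAN MOVE A REPRESENTATION

### 3.1 A GAUSSIAN WORLD WITH ONE NONLINEAR ACTUATOR

Let $d\ge2$ and $X\sim\gamma=\mathcal N(0,I_d)$. There are finitely many *linear actions*
$$Y=A_aX+\xi,\qquad \xi\sim\mathcal N(0,I-A_aA_a^\top),$$
where each $A_a$ is invertible and $\|A_a\|<1$. Fix $\tau\in(0,1)$. A $\gamma$-preserving diffeomorphism $\Phi$ defines the *nonlinear action*
$$Y=\tau\Phi(X)+\xi,\qquad \xi\sim\mathcal N(0,(1-\tau^2)I).\tag{1}$$
All noises are independent, and every action preserves $\gamma$. We call the case $\Phi=\mathrm{id}$ the *idle action*.

For a word $w=(w_1,\dots,w_L)$, define $P_wf(x)=\mathbb E[f(Y)\mid X=x,W=w]$ on the space $\mathcal H$ of centered functions in $L^2(\gamma)$. A *law* $q$ is a finitely supported distribution on words of one length, sampled independently of $X$. Its predictable-energy operator is $L_q=\sum_wq_wP_w^*P_w$.

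An *encoder* is a measurable map $h:\mathbb R^d\to\mathbb R^k$ with mean zero and identity covariance. The width $k$ is arbitrary. The source paper's three scores are
$$F_q(h)=\mathbb E\|\mathbb E[h(Y)\mid X,W]\|^2,\qquad B_q(h)=\mathbb E\|\mathbb E[h(Y)\mid h(X),W]\|^2,$$
$$S^{\rm lin}_q(h)=\sum_wq_w\|\mathbb E[h(Y)h(X)^\top\mid W=w]\|_F^2 .$$
They measure the variance explained by nested classes of predictors, so $S_q^{\rm lin}\le B_q\le F_q$.

Write $f\otimes g$ for the operator $\varphi\mapsto\langle g,\varphi\rangle f$. We call a world **universal** if every $f\otimes g$ with $f,g\in\mathcal H$ is an operator-norm limit of real multiples of the operators $P_w$. In such a world, some word makes essentially just one chosen future feature predictable, from one chosen present feature.

### 3.2 THE GAP HAS A LONG-RUN FORM

Let $M_w=A_{w_L}\cdots A_{w_1}$, where a nonlinear letter contributes $\tau I$. The source paper's gap is
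$$\Delta(q)=\lambda_{\min}\Big(\sum_wq_wM_wM_w^\top\Big)-\Big\|\sum_wq_w(M_wM_w^\top)^{\odot2}\Big\|,$$
where $\odot$ denotes the symmetric tensor power. Put $\chi(M)=\|M\|^2\|M^{-1}\|$. A single word has a negative gap exactly when $\chi(M_w)>1$. Moreover,
$$\Delta(q)\ge\sum_wq_w\big(\|M_w^{-1}\|^{-2}-\|M_w\|^4\big),\tag{2}$$
so $\Delta(q)>0$ whenever $\chi<1$ on the support of $q$.

Since $\chi$ is submultiplicative, the following limit over words of linear actions exists:
$$\kappa=\lim_{L\to\infty}\max_{|w|=L}\chi(M_w)^{1/L}.$$
It is the joint spectral radius (Rota & Strang, 1960) of the matrices $A_a\otimes A_a\otimes A_a^{-\top}$. We have $\kappa<1$ exactly when, at some horizon, every law on the linear actions has a positive gap. We call $\kappa>1$ a *negative long-run gap*.

### 3.3 A THRESHOLD BETWEEN A PROTECTED FEATURE AND UNIVERSALITY

The linear actions are **steerable** if every matrix of positive determinant is a limit of positive multiples of word matrices.

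An **actuator** is a smooth, complete vector field $v$ of at most polynomial growth whose flow $\Phi_u$ preserves $\gamma$. It is **rich** if, for all $k,l\ge1$, some orthonormal pair $b,b'\in\mathbb R^d$ satisfies
$$\mathbb E\big[\mathrm{He}_l(b'\cdot X)\;v(X)\cdot\nabla\{\mathrm{He}_k(b\cdot X)\}\big]\ne0.\tag{3}$$
Here $\mathrm{He}_k$ is the monic Hermite polynomial. Richness only requires countably many coefficients to be nonzero, and it holds generically. An explicit rich actuator is
$$v=(x_2\psi-\partial_2\psi,\ \partial_1\psi-x_1\psi,\ 0,\dots,0),\qquad\psi=\cos(x_1+x_2+\pi/4).\tag{4}$$

Let $\mathcal W_\varepsilon$ be the world consisting of the linear actions and the actions (1) with $\Phi=\Phi_u$ for $|u|\le\varepsilon$.

**Theorem 1 (The long-run gap separates protection from universality).**

**Universal side.** *If the linear actions are steerable, $\kappa>1$, and $v$ is rich, then $\mathcal W_\varepsilon$ is universal for every $\varepsilon>0$.*

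**Protected side.** *Suppose $\kappa<1$, and let $v$ be any actuator. For every $\eta>0$ there is $\varepsilon>0$ such that, for every horizon and every law $q$ in $\mathcal W_\varepsilon$, every unit top eigenfunction of $L_q$ is within $L^2$-distance $\eta$ of a linear function.*

The span of an $F_q$-optimal encoder always contains a top eigenfunction of $L_q$. On the protected side, such an encoder therefore retains a nearly linear feature. Taking $\eta<1$ also excludes universality, since a universal world has words whose top eigenfunction is nearly quadratic.

The source paper's two $2\times2$ actions are steerable and have $\kappa>2$. Adding the actuator (4), with any positive amplitude bound, makes that world universal. Appendix G verifies these facts and the claims about richness.

### 3.4 A FIXED FINITE ALPHABET CAN BE UNIVERSAL

The proof of Theorem 1 uses finely tuned amplitudes. The next result uses a single nonlinear action. Define the $\gamma$-preserving *twist*
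$$\Psi_\theta(x)=(x_1\cos\theta x_3+x_2\sin\theta x_3,\ -x_1\sin\theta x_3+x_2\cos\theta x_3,\ x_3,\dots,x_d).$$

**Theorem 2 (Universality with finitely many actions).** *Let $d\ge5$. Suppose the linear actions are steerable and include $\tau I$ and $A=\operatorname{diag}(\mu,\nu,\dots,\nu)$, where $0<\nu<1$ and $0<\mu<\nu^2$. For every $\theta\neq0$, adding the single action (1) with $\Phi=\Psi_\theta$ gives a universal world.*

For a concrete instance, take $\tau I$, the matrix $A$ with $0<\mu<\nu<1$, and $\tau R_1,\dots,\tau R_{d-1}$. Here $R_i$ rotates the $(x_i,x_{i+1})$-plane by one radian. These actions are steerable and have $\kappa=\max(\tau,\nu^2/\mu)$. If $\mu<\nu^2$, every nonzero twist makes the world universal. If $\mu>\nu^2$, the protected side of Theorem 1 applies to small twists, because $\theta\mapsto\Psi_\theta$ is the flow of an actuator.

## 4 FROM UNIVERSALITY TO LEARNED REPRESENTATIONS

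Universality is a property of operators. The next theorem converts it into a statement about training under tightly matched behavior.

**Theorem 3 (Action order selects any encoder).** *Consider a world covered by the universal side of Theorem 1 or by Theorem 2. Fix encoders $h^1,\dots,h^N:\mathbb R^d\to\mathbb R^k$, an integer $r\ge1$, and $\eta>0$. There are laws $q^1,\dots,q^N$ of a common horizon with the following properties.*

1. *All words in their supports are rearrangements of one word. The laws have identical marginals on every set of at most $r$ positions.*
2. *Every law has $\Delta(q^j)>0$.*
3. *For each $j$ and each $J\in\{F_{q^j},B_{q^j},S^{\rm lin}_{q^j}\}$, every encoder $g:\mathbb R^d\to\mathbb R^k$ with $J(g)\ge J(h^j)$ satisfies*
$$\min_{Q\in O(k)}\mathbb E\|g(X)-Qh^j(X)\|^2\le\eta .$$

For example, $h^1$ can be the state, $h^2$ a discontinuous scrambling of it, and $h^3$ a function of $x_1$ alone. Property 3 applies to optimization over any class of encoders containing the target. Requiring exactly Gaussian outputs thus only restricts the targets to those with Gaussian outputs.

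By property 2 and the source paper's Theorem 1, each law would identify the state under $F_q$ and $B_q$, at width $d$, if the nonlinear actions were replaced by the idle action. The source paper's Proposition 16 shows that, for a fixed law, this identification tolerates a small nonlinearity. Theorem 3 shows that the tolerance cannot be uniform over laws with a positive gap.

## 5 DISCUSSION AND CONCLUSION

In the universal worlds above, the dynamics place no restriction on the optimal representation, up to arbitrarily small error. Action counts and marginals of any fixed order do not suffice to distinguish the possible outcomes. The inequality that produces a quadratic shortcut in the linear theory also governs this much larger loss of identifiability.

The results have the following limits.

- **Signal and horizon.** We prove no bound on horizon or sample size. Some loss of signal is unavoidable. If $f$ contains only Hermite degrees at least $m$, then $\|P_wf\|\le\rho^m\|f\|$, where $\rho=\max(\tau,\max_a\|A_a\|)$. Our words may lose far more.
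- **Behavior.** The laws are designed, and they are not required to be stationary in time. We make no claim about typical policies.
- **Generality.** Theorem 1 uses an adjustable amplitude, and Theorem 2 uses a specific nonlinearity. We do not settle the case of a generic fixed nonlinear action, or the boundary $\kappa=1$.
- **Protection.** The protected side controls only the leading feature.

---

## A GUIDE TO THE APPENDIX

Appendix B reduces universality to a statement about invariant cones. Appendices C and D prove the two sides of Theorem 1. Appendices E and F prove Theorems 2 and 3, and Appendix G checks the examples.

### A.1 STANDING NOTATION AND PROOF CONVENTIONS

We write the Hermite function $\prod_i\mathrm{He}_{\alpha_i}(x_i)$ as the formal monomial $z^\alpha$. Distinct monomials are orthogonal. The Hermite subspace $\mathcal H_k$ becomes the space of homogeneous polynomials of degree $k$ in $z$, and $\Pi_k$ denotes the projection onto it. For a unit vector $b$, the function $\mathrm{He}_k(b\cdot x)$ is $(b\cdot z)^k$. The mean of the function $p(z)$ under $\mathcal N(m,I)$ is the number $p(m)$.

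For a matrix $G$, let $\Gamma(G)$ be the substitution $p(z)\mapsto p(G^\top z)$. Then $\Gamma(GG')=\Gamma(G)\Gamma(G')$ and $\Gamma(G)^*=\Gamma(G^\top)$. The norm of $\Gamma(G)$ on $\mathcal H_k$ is $\|G\|^k$, so it extends to a compact operator on $\mathcal H$ when $\|G\|<1$.

Put $K=\Gamma(\tau I)$ and $U_\Phi f=f\circ\Phi$. By Mehler's formula (source paper, Lemma 5), a linear action has operator $\Gamma(A_a^\top)$, and action (1) has operator $U_\Phi K$. Concatenation gives $P_{ww'}=P_wP_{w'}$.

## B UNIVERSALITY AS A STATEMENT ABOUT INVARIANT CONES

An **invariant cone** is a closed set $\Lambda\subset\mathcal H$ that is mapped into itself by real scalars, by every $\Gamma(A_a)$, and by $U_\Phi K$ for every available $\Phi$. It need not be closed under addition, and this is the main difficulty.

In both universality theorems the idle action is available, so $K\Lambda\subset\Lambda$. Both will follow from this property:

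> **(∗)** Every invariant cone containing a nonzero linear function equals $\mathcal H$.

Their hypotheses are unchanged if all $A_a$ are transposed or all $\Phi$ are inverted. Our proofs of (∗) therefore cover these modified worlds as well.

**Lemma 4 (Reduction).** *Suppose the linear actions are steerable and (∗) holds for the families $(A_a^\top,\Phi)$ and $(A_a,\Phi^{-1})$. Then the world is universal.*

*Proof.* Steerability gives a linear word $w_0$ whose matrix $M$ has a simple real eigenvalue $\lambda$ of strictly largest modulus. On degrees at least two, $P_{w_0}^n$ has norm $\|M^n\|^2=O(|\lambda|^{2n})$. Hence $\lambda^{-n}P_{w_0}^n\to e\otimes e'$ in norm, for nonzero linear functions $e,e'$.

The closure of $\{cP_we:c\in\mathbb R,\ w\text{ a word}\}$ is an invariant cone for $(A_a^\top,\Phi)$, so it equals $\mathcal H$.

Let $\Lambda'$ be the closure of $\{cP_w^*e'\}$. It is preserved by $\Gamma(A_a)$ and $KU_\Phi^{-1}$. Since $K$ commutes with $\Gamma(A_a)$, the set $\{f:Kf\in\Lambda'\}$ is an invariant cone for $(A_a,\Phi^{-1})$. It contains $e'$, so it equals $\mathcal H$. Because $K$ has dense range, $\Lambda'=\mathcal H$.

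Finally, $\lambda^{-n}P_wP_{w_0}^nP_{w'}\to P_we\otimes P_{w'}^*e'$. Multiples of these limits are dense among rank-one operators. □

Call a set of polynomials **graded** if it is preserved by $\Gamma(cI)$ for all $c>0$. For a subspace, this means that it is spanned by homogeneous polynomials.

**Lemma 5 (Three operations).** *Suppose the linear actions are steerable and the idle action is available. Let $\Lambda$ be an invariant cone and let $E\subset\Lambda$.*

- *(a) If $E$ is graded, then $\Gamma(G)E\subset\Lambda$ for every $G$ with $\det G\ge0$.*
- *(b) If $E$ is graded, then $U_\Phi E\subset\Lambda$.*
- *(c) If $E$ is a linear subspace, then $\Lambda$ contains the graded subspace $\operatorname{in}(E)$ spanned by the lowest-degree components of its nonzero elements.*

*Proof.* (a) Choose $c_n>0$ and linear words with $c_nM_{w_n}\to G$. For $f\in E$, the elements $\Gamma(M_{w_n})\Gamma(c_nI)f$ lie in $\Lambda$ and converge to $\Gamma(G)f$.

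(b) We have $KE=E$.

(c) The lowest-degree components of a given degree, together with zero, form a subspace. An element of $\operatorname{in}(E)$ is therefore a finite sum $\sum_jp_j$, where $p_j\in\mathcal H_j$ is the lowest component of some $f_j\in E$. Now $K^n\sum_j\tau^{-nj}f_j\to\sum_jp_j$. □

## C PROOF OF THE UNIVERSAL SIDE

### C.1 OVERVIEW OF THE ARGUMENT

We prove (∗) by showing that $\Lambda$ contains ever larger spans of monomials. A fixed linear word serves as a filter that ranks monomials by their damping. If a missing monomial outranks one already present, the actuator couples the two and the filter amplifies the coupling. The negative gap guarantees that such a pair always exists.

### C.2 A FILTER AND A NONZERO COUPLING

**Lemma 6 (Filter).** *Some word matrix has distinct positive eigenvalues satisfying $\lambda_{\min}<\lambda_{\max}^2$.*

*Proof.* We correct a long word by one of finitely many fixed words, in the manner of Abels et al. (1995). Let $\mathcal T$ be the nonempty open cone of matrices whose minors are all positive. Every matrix in $\mathcal T$ has distinct positive eigenvalues (Gantmacher & Krein, 1937).

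For $(R,R')\in SO(d)^2$, steerability gives a word matrix $B$ with $R'BR\in\mathcal T$. The same $B$ works on a compact neighborhood of $(R,R')$. By compactness, we can always choose $B$ so that $R'BR$ lies in one compact subset of $\mathcal T$.

Since $\kappa>1$, the numbers $\chi(M_w)$ are unbounded. Appending one letter if necessary, they remain unbounded over words with positive determinant. For such a word, write $M_w=RDR'$ with $R,R'\in SO(d)$ and $D$ positive diagonal. Choose $B$ as above and put $G=R'BR$. Then $M_wB$ is similar to $DG\in\mathcal T$.

The diagonal entries of $G$ and $G^{-1}$ are bounded below by a constant $c>0$. Thus the eigenvalues of $DG$ satisfy
$$d\lambda_{\max}\ge\operatorname{tr}(DG)\ge c\|M_w\|,\qquad d/\lambda_{\min}\ge\operatorname{tr}(G^{-1}D^{-1})\ge c\|M_w^{-1}\|.$$
Hence $\lambda_{\max}^2/\lambda_{\min}\ge(c/d)^3\chi(M_w)$, which exceeds one for a suitable $w$. □

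Put $V=v\cdot\nabla$ and $U_u=U_{\Phi_u}$. For a polynomial $f$, we have $Vf\in\mathcal H$ and $U_uf-f=\int_0^uU_sVf\,ds$. Strong continuity gives
$$U_uf=f+uVf+o(u)\quad\text{in }L^2.\tag{5}$$

**Lemma 7 (Coupling).** *For any nonzero multi-indices $\alpha,\beta$, the coefficient of $z^\beta$ in $\Gamma(G)\Pi_{|\beta|}V\Gamma(G)^{-1}z^\alpha$ is nonzero for all $G$ in an open dense cone of matrices with positive determinant.*

*Proof.* The coefficient is a homogeneous rational function of $G$, so it suffices to show that it does not vanish identically. Put $k=|\alpha|$ and $l=|\beta|$. Let $\mathcal M$ be the span of the maps $\Gamma(G)\Pi_lV\Gamma(G)^{-1}:\mathcal H_k\to\mathcal H_l$ over $\det G>0$.

By (3) and a rotation, some element of $\mathcal M$ has a nonzero entry from $z_1^k$ to $z_2^l$. Conjugation by a positive matrix $\operatorname{diag}(g)$ multiplies the entry from $z^{\alpha'}$ to $z^{\beta'}$ by $g^{\beta'-\alpha'}$. Only the entry just named has multiplier $g_2^lg_1^{-k}$. Distinct multipliers are linearly independent functions of $g$. Therefore $\mathcal M$ contains the map $p\mapsto p(e_1)z_2^l$.

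Conjugating by a rotation $R$ gives $p\mapsto p(Re_1)(Re_2\cdot z)^l$. If the first two columns of $R$ have no zero entries, every entry of this map is nonzero. So the entry from $z^\alpha$ to $z^\beta$ does not vanish on all of $\mathcal M$. □

### C.3 ADDING ONE DIMENSION

Fix $M$ from Lemma 6. For each ordering $\lambda=(\lambda_1,\dots,\lambda_d)$ of its eigenvalues, write $M=S\operatorname{diag}(\lambda)S^{-1}$ with $\det S>0$. For a finite nonempty set $\mathcal I$ of nonzero multi-indices, define
$$E_{\mathcal I}=\operatorname{span}\{z^\alpha:\alpha\in\mathcal I\},\qquad\lambda_{\rm in}=\min_{\alpha\in\mathcal I}\lambda^\alpha,\qquad\lambda_{\rm out}=\max_{0\ne\beta\notin\mathcal I}\lambda^\beta .$$

**Lemma 8 (Growth).** *If $E_{\mathcal I}\subset\Lambda$ and $\lambda_{\rm in}<\lambda_{\rm out}$, then $E_{\mathcal I\cup\{\beta\}}\subset\Lambda$ for some $\beta\notin\mathcal I$ with $\lambda^\beta=\lambda_{\rm out}$.*

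*Proof.* Put $p_\alpha=\Gamma(S)z^\alpha$, so that $\Gamma(M)p_\alpha=\lambda^\alpha p_\alpha$. Let $E=\Gamma(S)E_{\mathcal I}$, and let $E'$ be the closed span of the remaining $p_\beta$. The space $E'$ contains every $\mathcal H_m$ with $m$ large. Hence $\mathcal H=E\oplus E'$, with bounded projections $\pi,\pi'$. Define the finite sets
$$\mathcal I_0=\{\alpha\in\mathcal I:\lambda^\alpha=\lambda_{\rm in}\},\qquad\mathcal J_0=\{\beta\notin\mathcal I:\lambda^\beta=\lambda_{\rm out}\}.$$

**Step 1: couple.** Apply Lemma 7 with $G=S^{-1}B$. By steerability, we can choose a word matrix $B$ with positive determinant such that
$$V'=\Gamma(B)V\Gamma(B)^{-1}:E\to\mathcal H$$
has a nonzero entry from $p_\alpha$ to $p_\beta$ for every $(\alpha,\beta)\in\mathcal I_0\times\mathcal J_0$.

Let $C_u=\Gamma(B)U_u\Gamma(B)^{-1}$ on $E$. By Lemma 5(a), Lemma 5(b) and invariance, $C_uE\subset\Lambda$ for $|u|\le\varepsilon$. By (5), for small $u$ this subspace is the graph $\{f+T_uf:f\in E\}$ of
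$$T_u=\pi'C_u(\pi C_u)^{-1}=u\,\pi'V'+o(u).$$

**Step 2: amplify.** Applying $\Gamma(M)^n$ shows that $\Lambda$ contains the graph of $\Gamma(M)^nT_u\Gamma(M)^{-n}$.

On $E$, the operator $\lambda_{\rm in}^n\Gamma(M)^{-n}$ converges to the coordinate projection onto $\mathcal I_0$. On $E'$, the operator $\lambda_{\rm out}^{-n}\Gamma(M)^n$ converges in norm to the coordinate projection onto $\mathcal J_0$. Indeed, it is diagonal on the finitely many degrees $m$ with $\|M\|^m\ge\lambda_{\rm out}$, and it tends to zero uniformly on the others.

Fix $t\in\mathbb R$ and take $u=t(\lambda_{\rm in}/\lambda_{\rm out})^n$, which tends to zero. The maps above converge to $tT$, where $T$ keeps exactly the entries of $V'$ indexed by $\mathcal I_0\times\mathcal J_0$. Since $\Lambda$ is closed,
$$f+tTf\in\Lambda\qquad\text{for all }f\in E,\ t\in\mathbb R.\tag{6}$$

**Step 3: break ties.** Applying $K^n$ preserves (6) and multiplies the $(\alpha,\beta)$ entry of $T$ by $\tau^{n(|\beta|-|\alpha|)}$. Rescale $t$ and let $n\to\infty$. Then (6) holds with $\mathcal I_0$ reduced to its elements of largest degree and $\mathcal J_0$ reduced to its elements of smallest degree.

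Now $T$ maps a single degree to a single degree, so the set in (6) is graded. Apply Lemma 5(a) with the matrices $S\operatorname{diag}(g)^nS^{-1}$, where $g_1,\dots,g_d$ are distinct primes. This multiplies the $(\alpha,\beta)$ entry by $(g^\beta/g^\alpha)^n$. Exactly one pair maximizes this ratio. Rescaling and passing to the limit gives (6) for a map $T$ with a single nonzero entry $(\alpha,\beta)$.

The set in (6) is then dense in $E\oplus\mathbb Rp_\beta$, so this graded subspace lies in $\Lambda$. Lemma 5(a) with $S^{-1}$ completes the proof. □

### C.4 THE NEGATIVE GAP PREVENTS STOPPING

**Lemma 9.** *For every finite nonempty $\mathcal I$, some ordering of the eigenvalues has $\lambda_{\rm in}<\lambda_{\rm out}$.*

*Proof.* Suppose not. Then, under every ordering, a nonzero multi-index belongs to $\mathcal I$ whenever its eigenvalue strictly exceeds that of some member.

Let $k$ be the largest degree in $\mathcal I$. Putting $\lambda_{\max}$ in position $i$ makes $ke_i$ the unique multi-index of degree $k$ with the largest eigenvalue. Thus $ke_i\in\mathcal I$ for every $i$. Now put $\lambda_{\min}$ in position 1 and $\lambda_{\max}$ in position 2. Since
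$$\lambda_{\min}^k<\lambda_{\max}^{2k}\le\lambda_{\max}^{k+1},$$
we obtain $(k+1)e_2\in\mathcal I$. This contradicts the choice of $k$. □

*Proof of the universal side of Theorem 1.* Let $\Lambda$ be an invariant cone containing a nonzero linear function. Lemma 5(a) gives $\mathcal H_1\subset\Lambda$. Starting from $\mathcal H_1$, apply Lemmas 9 and 8 indefinitely.

One of the $d!$ orderings, say $\lambda$, is used infinitely often. Suppose a multi-index $\alpha\ne0$ is never included. Then every use of that ordering adds a new $\beta$ with $\lambda^\beta\ge\lambda^\alpha$. There are only finitely many such $\beta$, a contradiction.

Hence $\Lambda$ contains every centered polynomial, and so it equals $\mathcal H$. This proves (∗), and Lemma 4 gives universality. □

## D PROOF OF THE PROTECTED SIDE

Put $\Pi^\perp=I-\Pi_1$. Since $K$ is compact and $U_u\to I$ strongly, $\|U_uK-K\|\to0$. Consequently, uniformly over words of bounded length,
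$$\|P_w^*-\Gamma(M_w)\|\to0\qquad\text{as }\varepsilon\to0.\tag{7}$$

**Step 1: long words.** We have $\kappa<1$ and $\chi(\tau M)=\tau\chi(M)$. Hence there is $L_0$ such that $\chi(M_w)\le1/4$ for all words of length at least $L_0$, including those with nonlinear letters. For such a word, let $m$ be the smallest singular value of $M_w$. Then $\Gamma(M_w)$ is bounded below by $m$ on $\mathcal H_1$, and it has norm at most $m/4$ on $\mathcal H_1^\perp$.

Fix $0<\delta\le1/8$. By (7), choose $\varepsilon$ so that $\|P_w^*-\Gamma(M_w)\|\le\delta m$ whenever $L_0\le|w|<2L_0$.

Split a word of length $L\ge L_0$ into $n=\lfloor L/L_0\rfloor$ blocks with lengths in this range. Let $Z_j$ be the adjoint operator of the first $j$ blocks. Put $a_j=\|\Pi_1Z_j\|$ and $b_j=\|\Pi^\perp Z_j\|$, so $a_0=b_0=1$. With $m$ taken from block $j+1$,
$$a_{j+1}\ge m\{a_j-\delta(a_j+b_j)\},\qquad b_{j+1}\le m\{b_j/4+\delta(a_j+b_j)\}.$$
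If $s_j=b_j/a_j\le1$, then $s_{j+1}\le s_j/3+8\delta/3\le1$. By induction,
$$\|P_w\Pi^\perp\|\le s\|P_w\Pi_1\|,\qquad s=3^{-n}+4\delta .$$

**Step 2: laws on long words.** Averaging gives
$$\|\Pi^\perp L_q\Pi^\perp\|\le s^2\operatorname{tr}(\Pi_1L_q\Pi_1)\le ds^2\|L_q\|.$$
A unit top eigenfunction $f$ satisfies $L_q\succeq\|L_q\|\,f\otimes f$. Therefore $\|\Pi^\perp f\|\le\sqrt d\,s$. Choose $\delta$ and $L_1$ so that this bound is at most $\eta$ for all $L\ge L_1$.

**Step 3: short words.** For $L<L_1$, let $L_q^0=\sum_wq_w\Gamma(D_w)$, where $D_w=M_wM_w^\top$. Its norm $\lambda_0$ on $\mathcal H_1$ has a positive lower bound independent of $q$.

Let $\rho=\max(\tau,\max_a\|A_a\|)<1$. For $k\ge2$, we have $D_w^{\otimes k}\preceq\rho^2D_w\otimes I^{\otimes(k-1)}$. Hence $L_q^0$ has norm at most $\rho^2\lambda_0$ on $\mathcal H_1^\perp$.

By (7), the error $e=\|L_q-L_q^0\|$ tends to zero uniformly in $q$. Projecting the eigenvalue equation onto $\mathcal H_1^\perp$ gives
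$$\|\Pi^\perp f\|\le\frac{e}{(1-\rho^2)\lambda_0-e}.$$
This is at most $\eta$ after decreasing $\varepsilon$. □

## E PROOF OF UNIVERSALITY WITH A FINITE ALPHABET

### E.1 OVERVIEW

We again prove (∗). Since the twist has no adjustable amplitude, the continuous parameters must come from Lemma 5(a). We use them to build a binary form one linear factor at a time. We then convert binary forms into polynomials of one variable, and finally add variables one at a time.

Let $\Lambda$ be an invariant cone containing a nonzero linear function, and put $U=U_{\Psi_\theta}$. Write $\mathcal F_k(z_i,z_j)$ for the forms of degree $k$ in $z_i,z_j$.

If a graded subset of $\Lambda$ involves fewer than $d$ variables, Lemma 5(a) permits *every* linear substitution in it. To see this, send an unused variable to zero, which makes the matrix singular.

### E.2 BUILDING ALL BINARY FORMS

**Lemma 10.** *For every $k\ge0$, we have $z_1\mathcal F_k(z_4,z_5)\subset\Lambda$.*

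*Proof.* The case $k=0$ follows from Lemma 5(a). Assume the claim for $k$.

**Step 1: add a linear factor.** For $p\in\mathcal F_k(z_4,z_5)$, the cone contains $U(z_1p)$. Its Hermite expansion is
$$U(z_1p)=e^{-\theta^2/2}(z_1\cos\theta z_3+z_2\sin\theta z_3)\,p .$$
The operator $\Gamma(A)$ multiplies $z_1z_3^{2j}p$ by $\mu\nu^{2j+k}$. It multiplies $z_2z_3^{2j+1}p$ by $\nu^{2j+2+k}$. Because $\mu<\nu^2$,
$$\nu^{-n(k+2)}\Gamma(A)^nU(z_1p)\longrightarrow\theta e^{-\theta^2/2}z_2z_3p .$$
Thus $z_2z_3p\in\Lambda$. Substitute $z_1$ for $z_3$, and an arbitrary linear form in $z_4,z_5$ for $z_2$. This proves the claim for every form of degree $k+1$ with a real linear factor. If $k+1$ is odd, every form has one.

**Step 2: remove the need for a real root.** Let $m=k+1$ be even. After renaming variables, $z_4p\in\Lambda$ for every $p\in\mathcal F_m(z_1,z_2)$ with a real linear factor.

Let $\mathcal Rp$ be the average of $p$ over planar rotations through an angle distributed as $\mathcal N(0,\theta^2)$. The operator $\mathcal R$ multiplies angular frequency $l$ by $e^{-l^2\theta^2/2}$, so it is invertible. For $p\neq0$, the lowest-degree component of $U(z_4p)$ is $z_4\mathcal Rp$. By Lemma 5, $z_4\mathcal Rp\in\Lambda$ whenever $p$ has a real linear factor.

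The form $\mathcal R^{-1}z_1^m$ takes both signs on the unit circle. Otherwise its average $z_1^m$ would vanish nowhere on that circle.

Given a nonzero $p'\in\mathcal F_m(z_1,z_2)$, choose a rank-one $2\times2$ matrix $G_0$ with $\Gamma(G_0)p'=cz_1^m$ and $c\ne0$. For $G$ near $G_0$ with $\det G>0$, the form $p=\mathcal R^{-1}\Gamma(G)p'$ also takes both signs. It therefore has a real linear factor. Thus $z_4\Gamma(G)p'\in\Lambda$, and undoing the substitution gives $z_4p'\in\Lambda$. □

### E.3 FROM BINARY FORMS TO ALL FEATURES

**One variable.** By Lemma 10 and a substitution, $\Lambda$ contains
$$E=\operatorname{span}\{z_1^jz_3^{k-j}:1\le j\le k\}.$$
The function $U(z_1^jz_3^{k-j})$ has no component of degree below $j$. Its component of degree $j$ is
$$p_j(z_1,z_2)=\mathbb E_{y\sim\mathcal N(0,1)}\big[\mathrm{He}_{k-j}(y)(z_1\cos\theta y+z_2\sin\theta y)^j\big].$$
This form is nonzero, since $p_j(1,i)=(ij\theta)^{k-j}e^{-j^2\theta^2/2}$. Hence $\operatorname{span}\{p_1,\dots,p_k\}\subset\operatorname{in}(UE)\subset\Lambda$.

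Choose $b\in\mathbb R^2$ at which no $p_j$ vanishes, and substitute $(b_1z_1,b_2z_1)$ for $(z_1,z_2)$. We obtain $\operatorname{span}\{z_1,\dots,z_1^k\}\subset\Lambda$ for every $k$.

**Two variables.** Let $E=\operatorname{span}\{(z_1+z_3)^k:k\ge1\}$, which lies in $\Lambda$ by the previous step. Fix $n\ge1$. Let $Z$ be spanned by $\mathcal F_n(z_1,z_2)$ and the monomials in $z_1,z_2,z_3$ of degrees $1,\dots,n-1$. We claim that every $g\in Z$ orthogonal to $UE$ has zero component in $\mathcal F_n(z_1,z_2)$.

Write $g=\sum g_{jm}(z_1,z_2)z_3^m$ with $g_{jm}\in\mathcal F_j$, and expand
$$g_{jm}(\cos s,\sin s)=\sum_lc_{jml}e^{ils}.$$
Consider the entire function
$$\varphi(t)=\mathbb E\big[g\circ\Psi_\theta^{-1}(X+te_1+te_3)\big]=\sum_{k\ge1}\frac{t^k}{k!}\langle g,U(z_1+z_3)^k\rangle .$$
It vanishes identically by orthogonality.

The third coordinate $y$ of the argument of $g$ has law $\mathcal N(t,1)$. Given $y$, the first two coordinates are Gaussian with mean $t(\cos\theta y,\sin\theta y)$ and identity covariance. Using
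$$\mathbb E[e^{i\omega y}\mathrm{He}_m(y)]=e^{i\omega t-\omega^2/2}(t+i\omega)^m,$$
we obtain
$$\varphi(t)=\sum_le^{il\theta t-l^2\theta^2/2}\sum_{j,m}c_{jml}\,t^j(t+il\theta)^m .$$
Distinct exponentials are linearly independent over polynomials, so each inner sum vanishes. Its coefficient of $t^n$ is $c_{n0l}$. Thus $g_{n0}=0$, as claimed.

Taking orthogonal complements in $Z$, every $p\in\mathcal F_n(z_1,z_2)$ is the projection onto $Z$ of an element of $UE$. That element depends only on the first three variables. If $p\ne0$, its lowest component is therefore $p+z_3p'$ for some form $p'$. Setting $z_3=0$ in the graded subspace $\operatorname{in}(UE)\subset\Lambda$ gives all centered polynomials in $z_1,z_2$.

**More variables.** Suppose $\Lambda$ contains all centered polynomials in $m$ variables, where $2\le m<d$. Let $E\subset\Lambda$ consist of those in $z_1,z_3,\dots,z_{m+1}$.

Take a centered polynomial $g=\sum g_{j\alpha}(z_1,z_2)\bar z^\alpha$ orthogonal to $UE$, where $g_{j\alpha}\in\mathcal F_j$ and $\bar z=(z_3,\dots,z_{m+1})$. The average of $g\circ\Psi_\theta^{-1}$ over $x_2$ must vanish. That average is
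$$\sum_{j,\alpha}\mathrm{He}_j(x_1)\,g_{j\alpha}(\cos\theta x_3,\sin\theta x_3)\prod_{i=3}^{m+1}\mathrm{He}_{\alpha_i}(x_i).$$
Independence of exponentials over polynomials shows that each $g_{j\alpha}$ vanishes on the unit circle. These forms are homogeneous, so $g=0$.

Thus, for every $n$, the space $UE$ projects onto all centered polynomials of degree at most $n$ in $z_1,\dots,z_{m+1}$. In particular, $\operatorname{in}(UE)$ contains every homogeneous polynomial of positive degree in these variables, and hence their span.

By induction, $\Lambda$ contains all centered polynomials in $d$ variables. This proves (∗), and Lemma 4 proves Theorem 2. □

## F PROOF THAT ACTION ORDER SELECTS ANY ENCODER

Index the targets by $j\in\mathbb Z_N$. Fix $n>r$ with $n\equiv1\pmod N$. Below, $0<\delta<1$ is an approximation error, and implied constants depend only on $N,k,n$.

**Step 1: orthogonal labels.** Fix a coordinate $i\le k$. The Gram matrix $G$ of the $N$ unit functions $h_i^j$ satisfies $G\preceq NI$. Choose $a_i^j\in\mathcal H$ orthogonal to all these functions, with Gram matrix $NI-G$. Then the functions
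$$e_i^j=(h_i^j+a_i^j)/\sqrt N,\qquad j\in\mathbb Z_N,$$
are orthonormal, and $\langle e_i^j,h_i^j\rangle=N^{-1/2}$.

**Step 2: projections from cyclic shifts.** List all the functions $h_i^j$ and $e_i^j$ as $\varphi_s$, with $s\in\mathbb Z_{2Nk}$. By universality, choose words whose rescaled operators are within $\delta$ of $\varphi_s\otimes z_1$ and $z_1\otimes\varphi_{s+1}$. Join them with $p$ idle steps in between, and call the result $w_s$.

The operator $\tau^{-p}K^p$ has norm one and fixes $z_1$. Hence, for every $p$, there is $c_s\neq0$ with
$$\|P_{w_s}/c_s-\varphi_s\otimes\varphi_{s+1}\|\le3\delta .$$
The idle steps multiply $\chi(M_{w_s})$ by $\tau^p$. Choose $p$ so that $\chi(M_{w_s})<1$ for all $s$.

Let $[\varphi_s]$ denote the word $w_sw_{s+1}\cdots w_{s-1}$. These words are cyclic shifts of one another. With the common constant $c=\prod_sc_s$,
$$P_{[\varphi_s]}/c=\varphi_s\otimes\varphi_s+O(\delta).\tag{8}$$

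**Step 3: match the marginals.** We use the standard checksum construction, whose binary form also appears in the source paper's Appendix I. To sample from $q^j$, draw $i$ uniformly from $\{1,\dots,k\}$. Independently, draw $b\in\mathbb Z_N^n$ uniformly subject to $\sum_tb_t=j$. Execute
$$[h_i^{b_1}]\,[e_i^{b_1}]\,[e_i^{b_2}]\cdots[e_i^{b_n}]\,[h_i^{b_n}].$$

All these words contain the same letters with the same multiplicities. The letters at any $r$ fixed positions depend on $i$ and on at most $r<n$ fixed coordinates of $b$. Those coordinates are independent and uniform for every $j$. This proves property 1.

Submultiplicativity gives $\chi<1$ for every word used, so (2) proves property 2.

**Step 4: compute the scores.** By (8) and orthogonality of the labels, the operator of such a word, divided by $c^{n+2}$, is $O(\delta)$ unless $b$ is constant. Since $n\equiv1\pmod N$, the only constant string allowed under $q^j$ is $(j,\dots,j)$. It has probability $N^{1-n}$, and its rescaled operator is
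$$N^{-1}h_i^j\otimes h_i^j+O(\delta).$$

For an encoder $g$, let $\Pi_g$ project onto the span of its coordinates. Then
$$F_q(g)=\sum_wq_w\|P_w\Pi_g\|_{\rm HS}^2,\qquad S_q^{\rm lin}(g)=\sum_wq_w\|\Pi_gP_w\Pi_g\|_{\rm HS}^2 .$$
Put $C=\mathbb E[g(X)h^j(X)^\top]$ and $\sigma=c^{2n+4}N^{-n-1}/k>0$. Uniformly over encoders $g$ of width $k$,
$$F_{q^j}(g)=\sigma\big(\|C\|_F^2+O(\delta)\big),\qquad S_{q^j}^{\rm lin}(h^j)=\sigma\big(k+O(\delta)\big).$$

For any of the three scores, $J(g)\ge J(h^j)$ implies $F_{q^j}(g)\ge S_{q^j}^{\rm lin}(h^j)$. Hence $k-\|C\|_F^2=O(\delta)$. The singular values $s_i$ of $C$ lie in $[0,1]$, so
$$\min_{Q\in O(k)}\mathbb E\|g-Qh^j\|^2=2\sum_i(1-s_i)\le2\sum_i(1-s_i^2)=O(\delta).$$
Choosing $\delta$ small enough proves property 3. □

## G CHECKING THE HYPOTHESES

**Steerability.** Normalize the word matrices of positive determinant to have determinant one, and take their closure in $SL_d(\mathbb R)$. Suppose this semigroup strictly contains a conjugate of $SO(d)$. We show that it is all of $SL_d(\mathbb R)$.

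After a change of basis, it contains $SO(d)$ itself. For each of its elements, it then contains the diagonal matrix of singular values and every cyclic permutation of that diagonal. The product of these permutations is $I$, so the semigroup is a group. Since $SO(d)$ is a maximal subgroup of $SL_d(\mathbb R)$ (Brauer, 1965), the claim follows.

This covers the example after Theorem 2. Powers of the $R_i$ are dense in their planar rotation groups, which generate $SO(d)$, and $A$ is not a multiple of a rotation.

**The source paper's matrices.** Its equation (A.31) gives, exactly,
$$A_0=\begin{pmatrix}-0.0175&-0.7834\\0.7012&-0.0114\end{pmatrix},\qquad A_1=\begin{pmatrix}0.5286&0.1985\\0.2768&0.8598\end{pmatrix}.$$
The matrix $A_0$ is conjugate to a multiple of a rotation through an angle $\phi$, where
$$\cos^2\phi=\frac{(\operatorname{tr}A_0)^2}{4\det A_0}\in\mathbb Q\cap(0,1/4).$$
Thus $2\cos2\phi$ is rational but not an integer. It is therefore not an algebraic integer, so $\phi/\pi$ is irrational.

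The eigenvalues of $A_1$ lie in $(0.98,0.99)$ and $(0.40,0.41)$. The criterion above gives steerability. Powers of $A_1$ give $\kappa\ge0.98^2/0.41>2$.

**Richness.** Put $\partial_i^*=x_i-\partial_i$. A field of the form (4) is $(\partial_2^*\psi,-\partial_1^*\psi,0,\dots,0)$. Its Gaussian divergence vanishes because $\partial_1^*$ and $\partial_2^*$ commute. For $b=e_1$ and $b'=e_2$, Gaussian integration by parts turns (3) into
$$kl\,\mathbb E[\mathrm{He}_{k-1}(X_1)\mathrm{He}_{l-1}(X_2)\psi(X)].$$
For the cosine in (4), this equals $\pm kl/(\sqrt2\,e)\ne0$. That field has at most linear growth, so it is complete and is a rich actuator.

For each $(k,l)$, the same expression is nonzero for some smooth $\psi$ supported in any prescribed ball. Among smooth actuators supported in that ball, those that fail to be rich therefore lie in a countable union of closed hyperplanes. This is the sense in which richness is generic.
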